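\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bs}{\mathbf s}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bU}{\mathbf U}
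\newcommand{\bV}{\mathbf V}
\newcommand{\bC}{\mathbf C}
\newcommand{\tp}{^{\intercal}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{\textsf{Weak convergence for all linear subspaces forces a frugal resolvent splitting to converge strongly to the projection and to obey a least-squares principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Singh, and Wang proved that the methods of Ryu and of Malitsky and Tam, when applied to linear subspaces, converge strongly to the projection onto the intersection. They asked for rates in terms of an angle, and for the behaviour on affine subspaces without a common point. Later work has treated larger families of averaged methods.

We consider an \emph{arbitrary} frugal resolvent splitting, with constant coefficients and any finite memory, and assume only that its governing sequence converges weakly for all closed linear subspaces of $\ell^2$. For closed linear subspaces of any Hilbert space, it then converges strongly to the projection of a fixed linear combination of the starting vectors. The convergence is linear exactly when a Friedrichs angle $\theta$ is positive. The worst-case rate is determined by subspaces of dimension at most two and equals $1-c\theta^p(1+o(1))$ as $\theta\to0$, with $p\geq2$ rational. Moreover, the method determines a symmetric positive semidefinite weight matrix, and for affine subspaces its shadows converge strongly to the nearest weighted least-squares solution whenever one exists. Finally, for projection algorithms that switch among finitely many updates on three or more subspaces, the schedules for which weak convergence always implies strong convergence are exactly the periodic ones.
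\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 41A50, 47H05, 49M27, 65K05; Secondary 14P10, 47A10, 47A35, 90C25.

\noindent{\bfseries Keywords:}
best approximation, Friedrichs angle, frugal resolvent splitting, inconsistent feasibility problem, Katznelson--Tzafriri theorem, least squares, Malitsky--Tam splitting, Ryu splitting, strong convergence.
}

\section{Introduction}

In all that follows, $n\geq2$ is an integer and
\begin{equation}
\text{$X$ is a real Hilbert space.}
\end{equation}
Given maximally monotone operators $A_1,\ldots,A_n$ on $X$, we consider the problem
\begin{equation}\label{e:prob}
\text{find $x\in X$ such that $0\in A_1x+\cdots+A_nx$.}
\end{equation}
A \emph{frugal resolvent splitting} \cite{Ryu} is a fixed point iteration for \eqref{e:prob} that uses constant linear combinations and one resolvent of each operator per step. The stored vectors form the \emph{governing sequence}, and the values of the resolvents are the \emph{shadows}. The Douglas--Rachford method \cite{LM}, Ryu's method \cite{Ryu}, the Malitsky--Tam method \cite{MT}, and the graph splittings of \cite{BCN} are examples. Their general theory provides weak convergence to an unspecified solution. Strong convergence can fail already for a subspace and a cone \cite{BLW}.

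Bauschke, Singh, and Wang \cite{BSW} showed that much more is true for the methods of Ryu and Malitsky--Tam when each $A_i$ is the normal cone operator of a closed linear subspace $U_i$: the shadows converge strongly, and their limit is a projection onto $U_1\cap\cdots\cap U_n$. They closed with two questions. Does some angle between the subspaces control the rate? And what happens for affine subspaces that do not intersect?

Their theorem has since been extended to preconditioned proximal point methods \cite{BMSW}, to graph splittings \cite{ABCL}, and to methods with forward steps \cite{DTT}. Concerning the first question, the Douglas--Rachford rate is the cosine of the Friedrichs angle \cite{BBCNPW}. For graph splittings, relaxation parameters are analyzed in \cite{AL}, and the experiments in \cite{ACLL} point to the angle that we use below. The second question was answered for Douglas--Rachford in \cite{BM} and recently for graph splittings in \cite{CLT}, where the shadows are shown to solve a least-squares problem. All these results start from a family of methods that is averaged by design. However, frugal splittings need not be averaged (Example~\ref{ex:even}), and some converge for convex functions without converging for all monotone operators \cite{NAG,Ryu}.

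\emph{Our goal is to show that the theorem of \cite{BSW}, and answers to both of its questions, follow from weak convergence alone.} Our hypothesis on the method is:
\begin{equation}\label{e:WC}\tag{WC}
\begin{gathered}
\text{for all closed linear subspaces $U_1,\ldots,U_n$ of $\ell^2$ and every}\\
\text{starting point, the governing sequence converges weakly.}
\end{gathered}
\end{equation}
Any method whose governing sequence converges weakly on consistent convex feasibility problems has this property. We prove the following for every frugal resolvent splitting that satisfies \eqref{e:WC}.
\begin{itemize}
\item For linear subspaces, the convergence is strong, and the shadows tend to the projection of a fixed linear combination of the starting vectors (Corollary~\ref{c:strong}). Strong convergence does not even require frugality (Theorem~\ref{t:strong}).
\item One and the same angle decides, for all these methods, whether the convergence is linear. The worst-case rate is determined by subspaces of dimension at most two and follows a power law with exponent at least $2$ (Theorem~\ref{t:rate}).
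\item An explicit matrix $W$ formed from the coefficients is symmetric and positive semidefinite (Theorem~\ref{t:W}). For affine subspaces, the shadows converge strongly to the nearest minimizer of $\scal{\bx}{W\bx}$ over their product if there is one, and they tend to infinity in norm otherwise. For closed convex sets, the means of the shadows form a minimizing sequence, provided that the shadows are bounded (Theorems~\ref{t:affine} and~\ref{t:convex}).
\end{itemize}
The last item is perhaps the least expected, because \eqref{e:WC} mentions neither a symmetric matrix nor an inconsistent problem. It separates splitting methods from cyclic projections, whose limit cycles for three or more convex sets admit no variational characterization \cite{BCC}.

We also determine how far the coefficients may vary in time. For plain products of projections, every order gives weak convergence \cite{AA}, quasiperiodic orders give strong convergence \cite{Sakai}, and some orders do not \cite{KP}. For general projection algorithms and $n\geq3$, we show that weak convergence always implies strong convergence exactly when the schedule is periodic (Theorem~\ref{t:periodic}).

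Several of our tools are borrowed. We use the Katznelson--Tzafriri theorem \cite{KT} in Seifert's quantitative form \cite{Seifert}. The direct sum of finite-dimensional instances in Theorem~\ref{t:strong} is in the spirit of \cite{Choi}. Describing an algorithm by its transfer function is standard \cite{LRP}, and Ryu \cite{Ryu} tested splittings on linear instances when $n=2$. The lower bound $2$ for the exponent has a counterpart for stationary gradient methods \cite{AS}.

Here is an outline. Section~\ref{s:aux} lists the tools we need, and Section~\ref{s:known} recalls what is known about frugal splittings. The main results are in Section~\ref{s:main}. Section~\ref{s:ex} contains examples, Section~\ref{s:sched} treats schedules, and Section~\ref{s:end} records what remains open.

Our notation is mostly that of \cite{BC}. Real matrices act on powers of $X$ by forming linear combinations, and operators on $X$ act on these powers entrywise. We put $\one:=(1,\ldots,1)\tp\in\RR^n$ and $\Delta:=\{\one y\mid y\in X\}\subseteq X^n$. A \emph{tuple} is a list $U_1,\ldots,U_n$ of closed linear subspaces, and we then write
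\begin{equation}
P_i:=P_{U_i},\qquad \bU:=U_1\times\cdots\times U_n,\qquad Z:=U_1\cap\cdots\cap U_n.
\end{equation}
Spectral notions refer to the complexification.

\section{Auxiliary results}\label{s:aux}

\subsection{Power-bounded operators}

In this subsection, $T$ is a linear operator on a Hilbert space with $\sup_k\|T^k\|<\infty$.

\begin{fact}[\bf mean ergodic theorem]\label{f:ergodic}
The space is the topological direct sum of $\Fix T$ and $\overline{\ran}(\Id-T)$.
\end{fact}
\begin{proof}
See \cite[Section~2.1]{Krengel}.
\end{proof}

We write $\Pi$ for the associated, possibly oblique, projector onto $\Fix T$. Note that $(T-\Pi)^k=T^k-\Pi$ for $k\geq1$.

\begin{fact}[\bf Katznelson--Tzafriri and Seifert]\label{f:KT}
Let $\gamma\geq1$ and $c>0$. Suppose that $\zeta\Id-T$ is invertible and $\|(\zeta\Id-T)^{-1}\|\leq c|\zeta-1|^{-\gamma}$ whenever $|\zeta|=1$ and $\zeta\neq1$. Then $\|T^{k+1}-T^k\|=O(k^{-1/\gamma})$.
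\end{fact}
\begin{proof}
See \cite{Seifert}. (If $1$ is not a spectral value, then the decay is geometric.)
\end{proof}

We shall also use that boundary points of the spectrum are approximate eigenvalues.

\subsection{The angle of a tuple}

The \emph{angle} $\theta(\bU)\in[0,\pi/2]$ of a tuple is the Friedrichs angle between $\bU$ and $\Delta$ in $X^n$. Explicitly, it is $\pi/2$ if $Z=X$, and otherwise
\begin{equation}\label{e:angle}
\sin^2\theta(\bU)=\inf\Big\{\frac1n\sum_{i=1}^n\|y-P_iy\|^2\;\Big|\;y\in Z^\perp,\ \|y\|=1\Big\}.
\end{equation}

\begin{fact}\label{f:closed}
If $\theta(\bU)>0$, then $\bU+\Delta$ and $\bU^\perp+\Delta^\perp$ are closed.
\end{fact}
\begin{proof}
See \cite[Theorem~9.35]{Deutsch}.
\end{proof}

\subsection{Semialgebraic functions}

By the Tarski--Seidenberg theorem, finite infima and suprema of semialgebraic functions over semialgebraic families of sets are again semialgebraic.

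\begin{fact}\label{f:semi}
The following hold.
\begin{enumerate}
\item If $f,g\geq0$ are continuous semialgebraic functions on a compact semialgebraic set and $g^{-1}(0)\subseteq f^{-1}(0)$, then $f^\gamma\leq cg$ for some $\gamma\geq1$ and $c>0$.
\item If $f\colon\left]0,1\right]\to\left]0,+\infty\right[$ is semialgebraic, then $f(s)=cs^p(1+o(1))$ as $s\downarrow0$, for some $c>0$ and some rational $p$.
\end{enumerate}
\end{fact}
\begin{proof}
These are the \L ojasiewicz inequality and the Puiseux expansion; see \cite{BCR}.
\end{proof}

\section{Known results on frugal resolvent splittings}\label{s:known}

Let $d\geq1$ be the number of stored vectors, and consider matrices
\[
B\in\RR^{n\times d},\qquad D\in\RR^{n\times n},\qquad F\in\RR^{d\times d},\qquad G\in\RR^{d\times n},
\]
where $D$ is lower triangular with positive diagonal. For $\bz\in X^d$, define $\bx=M\bz\in X^n$ recursively, and then $T\bz$, by
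\begin{equation}\label{e:MT}
x_i=J_{A_i/D_{ii}}\Big(\frac1{D_{ii}}\Big((B\bz)_i-\sum_{j<i}D_{ij}x_j\Big)\Big),
\qquad T\bz:=F\bz+GM\bz.
\end{equation}
Thus
\begin{equation}\label{e:charM}
\bx=M\bz\quad\Leftrightarrow\quad(\forall i)\ \ (B\bz-D\bx)_i\in A_ix_i.
\end{equation}
The governing sequence is $\bz_k:=T^k\bz_0$, and its shadows are $M\bz_k$. Up to relabelling the operators, every procedure that uses constant linear combinations and one resolvent of each $A_i$, with constant step sizes, has this form \cite[Section~3]{MT}; see also \cite{MBG}.

Following \cite{Ryu,MT}, we call \eqref{e:MT} a \emph{frugal resolvent splitting} if there is a fixed linear combination $S\bz$ of the entries of $\bz$ and $M\bz$ such that, for all $X$ and all maximally monotone $A_1,\ldots,A_n$, the set $\Fix T$ is nonempty exactly when \eqref{e:prob} has a solution, and $S$ maps fixed points to solutions. We need this definition only through the following consequence.

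\begin{fact}[\bf Ryu and Malitsky--Tam]\label{f:enc}
Every frugal resolvent splitting satisfies
\begin{equation}\label{e:enc}
\big\{(\bx,B\bz-D\bx)\;\big|\;\bz\in X^d,\ \bx\in X^n,\ \bz=F\bz+G\bx\big\}=\Delta\times\Delta^\perp.
\end{equation}
\end{fact}
\begin{proof}
We adapt the argument of \cite[Proposition~3.2]{MT}. Since \eqref{e:enc} is a statement about kernels and ranges of matrices, we may assume that $X=\RR$. Let $\bz=F\bz+G\bx$ and $\ba:=B\bz-D\bx$. For the constant operators $A_i\equiv a_i$, the point $\bz$ is fixed; hence $\sum_ia_i=0$. Now replace one operator $A_j$ by $y\mapsto a_j+y-x_j$. Then $\bz$ is still fixed, $M\bz=\bx$ is unchanged, and $x_j$ is the only solution. Hence $x_j=S\bz$ for every $j$. This proves ``$\subseteq$''.

Conversely, let $t\in\RR$ and $\sum_ia_i=0$. For $A_i\colon y\mapsto a_i+y-t$, the only solution is $t$. So there is a fixed point $\bz$, and the first part gives $M\bz=\one t$. By \eqref{e:charM}, $B\bz-DM\bz=\ba$.
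\end{proof}

\begin{fact}[\bf Douglas--Rachford for subspaces]\label{f:DR}
The operator $R:=(2P_{\bU}-\Id)(2P_\Delta-\Id)$ is orthogonal, and $\|\frac12(\Id+R)-P_{\Fix R}\|=\cos\theta(\bU)$.
\end{fact}
\begin{proof}
See \cite[Theorem~4.1]{BBCNPW}.
\end{proof}

\section{Main results}\label{s:main}

\subsection{Strong convergence}

In this subsection, each projector may be used any number of times. A \emph{projection scheme} consists of indices $i(1),\ldots,i(m)\in\{1,\ldots,n\}$ and matrices as in Section~\ref{s:known}, with $m$ in place of $n$. For a given tuple, $M$ and $T$ are the linear operators obtained from \eqref{e:MT} with the normal cone operators of $U_{i(1)},\ldots,U_{i(m)}$. Hence
\begin{equation}\label{e:linM}
\bx=M\bz\quad\Leftrightarrow\quad(\forall j)\ \ x_j\in U_{i(j)}\ \text{ and }\ (B\bz-D\bx)_j\in U_{i(j)}^\perp.
\end{equation}
We do not require \eqref{e:enc} here. The operators $T$ that arise are precisely the square matrices whose entries are real polynomials in $P_1,\ldots,P_n$. In particular, sums and products of such operators again come from projection schemes. When $X=U_1=\cdots=U_n=\RR$, the operator $T$ is the matrix
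\begin{equation}
T_\circ:=F+GD^{-1}B.
\end{equation}

A single evaluation of $T$ sees only a small part of each subspace.

\begin{lemma}\label{l:reduce}
Let a tuple in $X$ be given, and let $\bz$ lie in the complexification of $X^d$. Then there are a subspace $X'\subseteq X$ with $\dim X'\leq N:=2(d+m)$ and subspaces $U_i'\subseteq U_i\cap X'$ with $\dim U_i'\leq2\,\#\{j\mid i(j)=i\}$, such that $\bz$ lies in the complexification of $(X')^d$ and the operator $T'$ of the new tuple satisfies $T'\bz=T\bz$.
\end{lemma}
\begin{proof}
Set $\bx:=M\bz$. Let $U_i'$ be the span of the real and imaginary parts of those $x_j$ for which $i(j)=i$. Let $X'$ be the span of the real and imaginary parts of all entries of $\bx$ and $\bz$. Then $\bx$ satisfies the right side of \eqref{e:linM} for the new tuple as well.
\end{proof}

We may regard $X'$ as a subspace of $\RR^N$, and $\RR^N$ as a subspace of $\ell^2$. In particular, \eqref{e:WC} implies convergence for every tuple in a finite-dimensional space.

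\begin{theorem}[\bf main result on strong convergence]\label{t:strong}
Suppose that a projection scheme satisfies \eqref{e:WC}, and let $S\bz$ be a fixed linear combination of the entries of $\bz$ and $M\bz$. Then there exist $C,\delta>0$ and $\varphi\in\RR^d$ such that the following hold for every $X$, every tuple in $X$, and every $\bz_0\in X^d$.
\begin{enumerate}
\item $\|T^k\|\leq C$ and $\|T^{k+1}-T^k\|\leq Ck^{-\delta}$ for all $k\geq1$.
\item $\bz_k\to\Pi\bz_0\in\Fix T$.
\item If the limit of $(S\bz_k)$ belongs to $Z$, then it equals $P_Z(\varphi\tp\bz_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): For each $l\geq1$, choose a countable dense subset of the compact set of $n$-tuples of orthogonal projectors on $\RR^l$. The direct sum of all the chosen tuples is a tuple in $\ell^2$; let $T_*$ be its operator. Apply Lemma~\ref{l:reduce} to a scheme for $f(T)$, where $f$ is a real polynomial, and use the density. We obtain
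\begin{equation}\label{e:univ}
\|f(T)\|\leq\|f(T_*)\|\quad\text{for every tuple in every $X$.}
\end{equation}
So it suffices to consider $T_*$. By \eqref{e:WC} and the uniform boundedness principle, $T_*$ is power-bounded. Its spectrum therefore lies in the closed unit disk.

For $|\zeta|=1$, let $g(\zeta)$ be the minimum of $\|\zeta\bz-T\bz\|$ over all tuples in $\RR^N$ and all unit vectors $\bz\in(\CC^N)^d$. The minimum is attained by compactness, and $g$ is $1$-Lipschitz and semialgebraic. If $g(\zeta)=0$, then $T^k\bz=\zeta^k\bz$ for some tuple in $\RR^N$ and some $\bz\neq0$, and so $\zeta=1$ by \eqref{e:WC}. Fact~\ref{f:semi}(i) and Lemma~\ref{l:reduce} now yield $\gamma\geq1$ and $c>0$ such that
\[
\|\zeta\bz-T_*\bz\|\geq g(\zeta)\|\bz\|\geq c^{-1}|\zeta-1|^\gamma\|\bz\|
\]
for all $\bz$ and all $|\zeta|=1$. A spectral value on the unit circle is a boundary point of the spectrum, hence an approximate eigenvalue, hence equal to $1$. Thus Fact~\ref{f:KT} applies, and (i) follows with $\delta=1/\gamma$.

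(ii): By (i), $T^k\to0$ pointwise on $\ran(\Id-T)$, and therefore on its closure. Now use Fact~\ref{f:ergodic}.

(iii): Because $P_Z$ vanishes on each $U_i^\perp$, \eqref{e:linM} gives
\begin{equation}\label{e:PZ}
P_ZM\bz=D^{-1}BP_Z\bz\qquad\text{and}\qquad P_ZT\bz=T_\circ P_Z\bz.
\end{equation}
By (ii), $T_\circ^k$ converges to a matrix $\Pi_\circ$. Write $S\bz=s_1\tp\bz+s_2\tp M\bz$. Then $P_ZS\bz_k\to P_Z(\varphi\tp\bz_0)$, where $\varphi\tp:=(s_1\tp+s_2\tp D^{-1}B)\Pi_\circ$.
\end{proof}

For the rest of Section~\ref{s:main}, we assume that
\begin{equation}\label{e:standing}
\text{\eqref{e:MT} is a frugal resolvent splitting that satisfies \eqref{e:WC}.}
\end{equation}

\begin{corollary}\label{c:strong}
There exist $\varphi,\alpha\in\RR^d$ with $\varphi\tp\alpha=1$ such that, for every tuple and every $\bz_0\in X^d$, the governing sequence converges strongly and
\begin{equation}
M\bz_k\to\one P_Z(\varphi\tp\bz_0).
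\end{equation}
In particular, if $\bz_0=\alpha x_0$ with $x_0\in X$, then every shadow converges strongly to $P_Zx_0$.
\end{corollary}
\begin{proof}
By \eqref{e:enc}, $M$ maps $\Fix T$ into $\Delta\cap\bU=\one Z$. For $X=U_1=\cdots=U_n=\RR$, this shows that
\begin{equation}\label{e:phi}
D^{-1}B\Pi_\circ=\one\varphi\tp\quad\text{for some $\varphi\in\RR^d$.}
\end{equation}
In general, Theorem~\ref{t:strong}(ii) and \eqref{e:PZ} give $M\bz_k\to M\Pi\bz_0=P_ZM\Pi\bz_0=\one P_Z(\varphi\tp\bz_0)$. Applying \eqref{e:enc} to the pair $(\one,0)$, we find $\alpha\in\RR^d$ with
\begin{equation}\label{e:alpha}
D^{-1}B\alpha=\one\qquad\text{and}\qquad T_\circ\alpha=\alpha.
\end{equation}
Then $\varphi\tp\alpha=1$ by \eqref{e:phi}.
\end{proof}

\subsection{The weight matrix}

If all $U_i=\{0\}$, then $T=F$. Hence $F^k$ converges to a projector $F_\infty$ with $FF_\infty=F_\infty F=F_\infty$, and $F-F_\infty$ has spectral radius less than $1$. We define the \emph{weight matrix} of the splitting by
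\begin{equation}\label{e:W}
W:=-BF_\infty G\in\RR^{n\times n}.
\end{equation}
The matrix functions
\[
\Lambda(\zeta):=(\zeta\Id-F+F_\infty)^{-1}(\Id-F_\infty)\qquad\text{and}\qquad K(\zeta):=D-B\Lambda(\zeta)G
\]
are analytic on a neighbourhood of $\{|\zeta|\geq1\}$. For $\zeta\neq1$ in this neighbourhood, we have $(\zeta\Id-F)^{-1}=F_\infty/(\zeta-1)+\Lambda(\zeta)$, and thus
\begin{equation}\label{e:H}
H(\zeta):=D-B(\zeta\Id-F)^{-1}G=\frac{W}{\zeta-1}+K(\zeta).
\end{equation}
Put $K_0:=K(1)$ and $K_1:=K'(1)$; both are real matrices.

The equation $\bz=F\bz+G\bx$ is solvable if and only if $F_\infty G\bx=0$. Its solutions are then $\bz=\Lambda(1)G\bx+\bw$ with $\bw\in\ran F_\infty$, and they satisfy $B\bz-D\bx=B\bw-K_0\bx$. So \eqref{e:enc} implies
\begin{equation}\label{e:struct}
\ker(F_\infty G)=\RR\one,\qquad\ran(BF_\infty)=\one^\perp,\qquad\one\tp K_0\one=0.
\end{equation}
In particular, $W\one=0$ and $\one\tp W=0$.

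We shall use two kinds of special orbits.

\begin{lemma}\label{l:orbits}
Let a tuple be given.
\begin{enumerate}
\item Let $V_i$ be a translate of $U_i$, and let $A_i:=N_{V_i}$. Suppose that $\bx\in V_1\times\cdots\times V_n$ satisfies $W\bx\in\bU^\perp$ and $\one\tp K_0\bx\in U_1^\perp+\cdots+U_n^\perp$. Then there is a governing sequence with $\bz_k=\bz_0+kF_\infty G\bx$ and $M\bz_k=\bx$ for all $k$.
\item Suppose that $X=\CC^2$, viewed as $\RR^4$, and that the $U_i$ are complex subspaces. Let $\zeta$ be as in \eqref{e:H}. If $\bx\in\bU\smallsetminus\{0\}$ and $H(\zeta)\bx\in\bU^\perp$, then $\zeta$ is an eigenvalue of $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Choose $\ba\in\bU^\perp$ with $\one\tp\ba=-\one\tp K_0\bx$. By \eqref{e:struct}, there is $\bw=F_\infty\bw\in X^d$ with $B\bw=\ba+K_0\bx$. Set $\bz_k:=\Lambda(1)G\bx+\bw+kF_\infty G\bx$. Since $(\Id-F)\Lambda(1)=\Id-F_\infty$, we have $F\bz_k+G\bx=\bz_{k+1}$. Moreover, $B\bz_k-D\bx=\ba-kW\bx\in\bU^\perp$. Hence $M\bz_k=\bx$ by \eqref{e:charM}.

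(ii): Here $T$ is complex linear. Set $\bz:=(\zeta\Id-F)^{-1}G\bx$. Then $B\bz-D\bx=-H(\zeta)\bx\in\bU^\perp$. Thus $M\bz=\bx$, which gives $\bz\neq0$ and $T\bz=\zeta\bz$.
\end{proof}

\begin{lemma}\label{l:nondeg}
We have $\ker W=\RR\one$, so that $W$ maps $\one^\perp$ bijectively onto itself. If $\eta\in\one^\perp$ denotes the solution of $W\eta=-K_0\one$, then
\begin{equation}
\kappa:=\one\tp K_0\eta+\one\tp K_1\one\neq0.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $Wv=0$ for some $v\in\RR^n\smallsetminus\RR\one$. In $X=\RR^2$, set $x_i:=(1,v_i)$ and $V_i:=U_i:=\RR x_i$. These lines do not all coincide, so $\sum_iU_i^\perp=X$. Also $W\bx=0$, while $F_\infty G\bx\neq0$ by \eqref{e:struct}. Lemma~\ref{l:orbits}(i) produces an unbounded governing sequence, contrary to \eqref{e:WC}. This proves the first assertion, and $\eta$ exists because $K_0\one\in\one^\perp$.

Suppose next that $\kappa=0$. Then $W\eta'=-K_0\eta-K_1\one$ has a solution $\eta'$. For small real $\mu$, set
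\[
x(\mu):=\one+\mu\eta+\mu^2\eta',\qquad z(\mu):=\big((1+\mu)\Id-F\big)^{-1}Gx(\mu).
\]
Because $F_\infty G\one=0$, the function $z$ extends analytically to $\mu=0$. By \eqref{e:H},
\[
Dx(\mu)-Bz(\mu)=(W\eta+K_0\one)+\mu(W\eta'+K_0\eta+K_1\one)+O(\mu^2)=O(\mu^2),
\]
and clearly $Fz(\mu)+Gx(\mu)=(1+\mu)z(\mu)$. Let $z_k$ and $x_k$ be the derivatives at $\mu=0$ of $(1+\mu)^kz(\mu)$ and $(1+\mu)^kx(\mu)$. Then $Bz_k=Dx_k$ and $z_{k+1}=Fz_k+Gx_k$. So $(z_k)$ is a governing sequence for $X=U_1=\cdots=U_n=\RR$. Its shadows $x_k=k\one+\eta$ are unbounded, which again contradicts \eqref{e:WC}.
\end{proof}

The next lemma is the key step. It locates two eigenvalues of $T$ for nearly coincident complex lines in $\CC^2$, that is, for certain planes in $\RR^4$. Complex lines allow us to detect the skew part of $W$.

\begin{lemma}\label{l:branch}
Let $v\in\CC^n$ satisfy $\one\tp v=0$ and $v^*Wv\neq0$, and let $\nu_0$ be either solution of
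\begin{equation}\label{e:nu}
\kappa\nu_0^2+v^*Wv=0.
\end{equation}
Then there is $c>0$ such that, for every small $t>0$, some tuple of complex lines in $\CC^2$ has angle at least $ct$, and its operator $T$ has an eigenvalue $1+\nu_0t+O(t^2)$.
\end{lemma}
\begin{proof}
Let $E:=\{u\in\CC^n\mid\one\tp u=0\}$. We look for $u\in E$ and $\nu\in\CC$ such that Lemma~\ref{l:orbits}(ii) applies to
\[
x_i:=(1+tu_i,\,tv_i),\qquad U_i:=\CC x_i,\qquad\zeta:=1+t\nu.
\]
Put $L:=W+t\nu K(1+t\nu)$, which equals $t\nu H(\zeta)$ when $t\nu\neq0$. We need $(L\bx)_i$ to be orthogonal to $x_i$ in the complex inner product. After division by $1+t\bar u_i$, this condition reads
\[
g_i(t,u,\nu):=\big(L(\one+tu)\big)_i+t^2\,\frac{\bar v_i\,(Lv)_i}{1+t\bar u_i}=0\qquad(1\leq i\leq n).
\]
The map $g$ is real analytic near $(0,\nu_0\eta,\nu_0)$. Since $W\one=0$, its expansion in $t$ is
\[
g=t\,(Wu+\nu K_0\one)+t^2\Big(\nu K_0u+\nu^2K_1\one+\big(\bar v_i(Wv)_i\big)_{i=1}^n\Big)+O(t^3).
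\]
By \eqref{e:struct}, the coefficient of $t$ lies in $E$ for all $(u,\nu)$. Consequently,
\[
\Phi:=\big(t^{-1}P_Eg,\ t^{-2}\one\tp g\big)\in E\times\CC
\]
extends real analytically to $t=0$, with
\[
\Phi(0,u,\nu)=\big(Wu+\nu K_0\one,\ \ \nu\one\tp K_0u+\nu^2\one\tp K_1\one+v^*Wv\big).
\]
By \eqref{e:nu}, this vanishes at $(u,\nu)=(\nu_0\eta,\nu_0)$. Suppose that $(\dot u,\dot\nu)\in E\times\CC$ lies in the kernel of its derivative at that point. The first component gives $\dot u=\dot\nu\eta$, and then the second gives $2\kappa\nu_0\dot\nu=0$. As $\kappa\nu_0\neq0$, the derivative is invertible. The implicit function theorem provides solutions $u=\nu_0\eta+O(t)$ and $\nu=\nu_0+O(t)$ of $\Phi=0$, hence of $g=0$. Lemma~\ref{l:orbits}(ii) yields the eigenvalue.

Finally, pick $i,j$ with $v_i\neq v_j$. The angle $\psi$ between $U_i$ and $U_j$ satisfies
\[
\sin\psi=\frac{|\det(x_i,x_j)|}{\|x_i\|\|x_j\|}=t|v_i-v_j|+O(t^2).
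\]
For every unit vector $y$, we have $\|y-P_iy\|^2+\|y-P_jy\|^2\geq2-\|P_i+P_j\|=1-\cos\psi\geq\frac12\sin^2\psi$. The bound on the angle follows from \eqref{e:angle}.
\end{proof}

\begin{theorem}[\bf main result on the weight matrix]\label{t:W}
Under \eqref{e:standing}, $W$ is symmetric and positive semidefinite, $\ker W=\RR\one$, and $\kappa>0$.
\end{theorem}
\begin{proof}
Let $v\in\CC^n$ with $\one\tp v=0$. If $v^*Wv/\kappa$ is not a nonnegative real number, then one of the two solutions of \eqref{e:nu} has positive real part. Lemma~\ref{l:branch} then gives an eigenvalue of modulus greater than $1$, contrary to \eqref{e:WC}. Since $W\one=0$ and $\one\tp W=0$, we conclude that $v^*Wv/\kappa\geq0$ for every $v\in\CC^n$. Thus the real matrix $W/\kappa$ is symmetric and positive semidefinite. Its kernel is $\RR\one$ by Lemma~\ref{l:nondeg}, so $W_{11}/\kappa>0$.

Suppose that $W_{11}<0$. By \eqref{e:H}, the real function $H_{11}$ on $\left]1,+\infty\right[$ tends to $-\infty$ at $1$ and to $D_{11}>0$ at $+\infty$. So it has a zero $\zeta>1$. Take $x_1\in\CC^2\smallsetminus\{0\}$, $x_2=\cdots=x_n=0$, and $U_i=\CC x_i$. By Lemma~\ref{l:orbits}(ii), $\zeta$ is an eigenvalue of $T$, which is impossible. Hence $W_{11}>0$ and $\kappa>0$.
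\end{proof}

\subsection{The rate of convergence}

The optimal linear rate for a given tuple is the spectral radius
\[
\rho(\bU):=\lim_{k\to\infty}\|T^k-\Pi\|^{1/k}
\]
of $T-\Pi$. For $0<\theta\leq\pi/2$, the \emph{worst-case rate} $r(\theta)$ is the supremum of $\rho(\bU)$ over all Hilbert spaces and all tuples with $\theta(\bU)\geq\theta$.

\begin{theorem}[\bf main result on rates]\label{t:rate}
Under \eqref{e:standing}, the following hold.
\begin{enumerate}
\item $\rho(\bU)<1$ if and only if $\theta(\bU)>0$. If $\theta(\bU)=0$ and $0<\varepsilon_k\to0$, then there is $\bz_0$ with $\sup_k\|M\bz_k-M\Pi\bz_0\|/\varepsilon_k=+\infty$.
\item $r(\theta)<1$, and $r(\theta)$ does not change if we admit only subspaces of dimension at most $2$ in $\RR^{2(d+n)}$.
\item $r$ is a semialgebraic function of $\sin\theta$. There are $c>0$ and a rational $p\geq2$ such that
\begin{equation}
r(\theta)=1-c\,\theta^p\,(1+o(1))\quad\text{as $\theta\downarrow0$.}
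\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Assume that $\theta(\bU)>0$. Set $\mathcal E:=X^d\times\bU\times\bU^\perp$ and
\[
\Psi(\bz,\bx,\ba):=(\bz-F\bz-G\bx,\ B\bz-D\bx-\ba).
\]
By \eqref{e:enc} and Fact~\ref{f:closed}, the subspace
\[
\mathcal E+\ker\Psi=X^d\times(\bU+\Delta)\times(\bU^\perp+\Delta^\perp)
\]
is closed. Being given by a matrix, $\Psi$ is bounded below on $(\ker\Psi)^\perp$. Hence $\Psi(\mathcal E)=\Psi\big((\mathcal E+\ker\Psi)\cap(\ker\Psi)^\perp\big)$ is closed, and so is
\[
Y:=\ran(\Id-T)=\{\bw\mid(\bw,0)\in\Psi(\mathcal E)\}.
\]
By Fact~\ref{f:ergodic}, $\Id-T$ restricts to an isomorphism of $Y$. Theorem~\ref{t:strong}(i) now gives $\|T^k|_Y\|\to0$. Thus $\rho(\bU)<1$.

Assume that $\theta(\bU)=0$. Take unit vectors $y_j\in Z^\perp$ with $P_iy_j-y_j\to0$ for every $i$. The entries of $MT^k$ are polynomials in the $P_i$, so \eqref{e:alpha} shows that $MT^k(\alpha y_j)-\one y_j\to0$ as $j\to\infty$, for each fixed $k$. On the other hand, $M\Pi(\alpha y_j)=0$ by Corollary~\ref{c:strong}. Therefore $\|M(T^k-\Pi)\|\geq\sqrt n/\|\alpha\|$ for all $k$. This gives $\rho(\bU)=1$, and the uniform boundedness principle gives $\bz_0$.

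(ii): A countable direct sum of tuples with angles at least $\theta$ has angle at least $\theta$, and its rate is at least that of each summand. Applying (i) to the direct sum of a maximizing sequence, we obtain $r(\theta)<1$.

Let $N:=2(d+n)$. Let $\mathcal K_\theta$ consist of all tuples in $\RR^N$ with
\begin{equation}\label{e:K}
\dim U_i\leq2\ \text{ for all $i$}\qquad\text{and}\qquad\tfrac1n(P_1+\cdots+P_n)\preceq(\cos^2\theta)\Id,
\end{equation}
together with one tuple of $n$ equal lines. This set is compact, and its members have angle at least $\theta$. We claim that
\begin{equation}\label{e:r}
r(\theta)=\sup\big(\{0\}\cup\{|\zeta|\mid\text{$\zeta\neq1$ is an eigenvalue of $T$ for a tuple in $\mathcal K_\theta$}\}\big).
\end{equation}
Eigenvectors for $\zeta\neq1$ lie in $\ker\Pi$, which proves ``$\geq$''.

Conversely, take any tuple with $\theta(\bU)\geq\theta$ and $\rho(\bU)>0$. Then $T|_Y$ has an approximate eigenvalue $\zeta$ with $|\zeta|=\rho(\bU)<1$. Both $Z^d$ and $(Z^\perp)^d$ are invariant under $T$, so $\zeta$ is an approximate eigenvalue on one of them. On $Z^d$, the operator acts as $T_\circ$; in this case $\zeta$ is an eigenvalue for the tuple of equal lines. On $(Z^\perp)^d$, it is the operator of the tuple $(U_i\cap Z^\perp)$ in $Z^\perp$, which satisfies the operator inequality in \eqref{e:K}. That inequality persists when the subspaces shrink. Hence Lemma~\ref{l:reduce} yields tuples in $\mathcal K_\theta$, with operators $T_j$, and unit vectors $\bw_j$ such that $T_j\bw_j-\zeta\bw_j\to0$. By compactness, $\zeta$ is an eigenvalue for a tuple in $\mathcal K_\theta$. This proves \eqref{e:r} and (ii).

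(iii): Formula \eqref{e:r} shows that $r$ is semialgebraic in $\sin\theta$. Since $r<1$, Fact~\ref{f:semi}(ii) gives the expansion with some rational $p$. Now apply Lemma~\ref{l:branch} to any $v\neq0$ with $\one\tp v=0$. By Theorem~\ref{t:W}, $\nu_0$ is nonzero and purely imaginary. So there are tuples with angle at least a constant times $t$ and with an eigenvalue $\zeta\neq1$ whose real part is $1+O(t^2)$. Hence $1-r(\theta)=O(\theta^2)$, that is, $p\geq2$.
\end{proof}

\subsection{The inconsistent case}

Let $C_1,\ldots,C_n$ be nonempty closed convex subsets of $X$, which need not intersect. Set $A_i:=N_{C_i}$ and $\bC:=C_1\times\cdots\times C_n$. By Theorem~\ref{t:W}, $|\bx|_W:=\scal{\bx}{W\bx}^{1/2}$ is a seminorm on $X^n$ that vanishes exactly on $\Delta$. We consider the least-squares problem
\begin{equation}\label{e:LS}
\text{minimize }\ |\bx|_W^2\ \text{ over }\ \bx\in\bC,
\end{equation}
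and we denote its solution set by $\mathcal S$. Write $\bx_k:=M\bz_k$ for the shadows.

\begin{theorem}[\bf main result on affine subspaces]\label{t:affine}
Assume \eqref{e:standing}, and let every $C_i$ be a closed affine subspace. Let $\varphi$ be as in Corollary~\ref{c:strong}.
\begin{enumerate}
\item If $\mathcal S\neq\varnothing$, then $\bx_k\to P_{\mathcal S}(\one\varphi\tp\bz_0)$.
\item If $\mathcal S=\varnothing$, then $\|\bx_k\|\to+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $U_i:=C_i-C_i$. Since $W$ is symmetric and positive semidefinite,
\begin{equation}\label{e:opt}
\mathcal S=\{\bx\in\bC\mid W\bx\in\bU^\perp\}.
\end{equation}
By \eqref{e:charM}, the difference of two governing sequences is a governing sequence for the tuple $(U_i)$, and likewise for the shadows. Also, \eqref{e:PZ} remains true, because $B\bz-DM\bz\in\bU^\perp$. Together with \eqref{e:phi}, it gives
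\begin{equation}\label{e:Zpart}
P_Z\bx_k\to\one P_Z(\varphi\tp\bz_0).
\end{equation}

(i): Let $\bar\bx\in\mathcal S$. By \eqref{e:opt} and $\ker W=\RR\one$, we have $\mathcal S=\bar\bx+\one Z$. By \eqref{e:struct}, $K_0\tp\one\in\one^\perp$, so $K_0\tp\one=W\xi$ for some $\xi\in\RR^n$. Hence
\[
\one\tp K_0\bar\bx=\xi\tp W\bar\bx\in U_1^\perp+\cdots+U_n^\perp.
\]
Lemma~\ref{l:orbits}(i) provides a governing sequence whose shadows all equal $\bar\bx$. We subtract it from $(\bz_k)$ and apply Corollary~\ref{c:strong}. Thus $(\bx_k)$ converges strongly to a point $\bx\in\bar\bx+\one Z=\mathcal S$. By \eqref{e:Zpart}, $\one\varphi\tp\bz_0-\bx$ is orthogonal to $\one Z$, which identifies $\bx$ as the projection.

(ii): The sequence $(\bz_{k+1}-\bz_k)$ is governing for the tuple $(U_i)$. It therefore converges strongly to a fixed point $\bv$ of the linear operator. The shadow of $\bv$ is $\lim_k(\bx_{k+1}-\bx_k)$. It lies in $\one Z$, and so it is $0$ by \eqref{e:Zpart}. Consequently $\bv=F\bv=F_\infty\bv$ and $B\bv\in\bU^\perp$. It follows that
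\[
W\bx_k=-BF_\infty G\bx_k=-BF_\infty(\bz_{k+1}-\bz_k)\to-B\bv\in\bU^\perp.
\]
By \eqref{e:opt}, every weak cluster point of $(\bx_k)$ belongs to $\mathcal S$. Hence no subsequence is bounded.
\end{proof}

Although \eqref{e:WC} concerns only linear problems, it also constrains the method on nonlinear ones.

\begin{theorem}[\bf main result on convex sets]\label{t:convex}
Assume \eqref{e:standing}, and suppose that $(\bx_k)$ is bounded, as happens when the sets $C_i$ are bounded. Then the means $\bar\bx_k:=\frac1k(\bx_0+\cdots+\bx_{k-1})\in\bC$ satisfy
\[
|\bar\bx_k|_W\to\inf_{\bc\in\bC}|\bc|_W,
\]
and their weak cluster points solve \eqref{e:LS}. In particular, if $(\bx_k)$ converges weakly, then its limit solves \eqref{e:LS}.
\end{theorem}
\begin{proof}
Set $\bs_k:=\sum_{j<k}\bx_j$. We have $\bz_k=F^k\bz_0+\sum_{j<k}F^{k-1-j}G\bx_j$ and $\sum_j\|F^j-F_\infty\|<\infty$. Hence $(\bz_k-F_\infty G\bs_k)$ is bounded. With $\ba_k:=B\bz_k-D\bx_k\in N_{\bC}(\bx_k)$, it follows that $(\ba_k+W\bs_k)$ is bounded.

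Fix $\bc\in\bC$. Since $\scal{\ba_k}{\bx_k-\bc}\geq0$, the numbers $\scal{W\bs_k}{\bx_k-\bc}$ are bounded above. Using Theorem~\ref{t:W}, we find $\beta\geq0$ such that, for all $k$,
\[
|\bs_{k+1}|_W^2=|\bs_k|_W^2+2\scal{W\bs_k}{\bx_k}+|\bx_k|_W^2\leq\big(|\bs_k|_W+|\bc|_W\big)^2+\beta.
\]
Induction yields $|\bs_k|_W\leq k|\bc|_W+\sqrt{\beta k}$. Thus $\limsup_k|\bar\bx_k|_W\leq|\bc|_W$. The remaining claims hold because $\bC$ is weakly closed and $|\cdot|_W$ is weakly lower semicontinuous.
\end{proof}

\section{Matrix representations and examples}\label{s:ex}

\begin{example}[\bf Ryu and Malitsky--Tam]
Let $0<\lambda<1$. Ryu's method corresponds to $F=\Id$, $G=-\lambda B\tp$, and
\[
D=\begin{bmatrix}1&0&0\\-1&1&0\\-1&-1&1\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&1\\-1&-1\end{bmatrix}.
\]
Here $\varphi=(1,0)\tp$ and $|\bx|_W^2=\lambda\|x_1-x_3\|^2+\lambda\|x_2-x_3\|^2$. For the Malitsky--Tam method, $F=\Id$ and $G=-\lambda B\tp$, where $B$ is the incidence matrix of a path. Here $\varphi=\frac1{n-1}(1,\ldots,1)\tp$ and $|\bx|_W^2=\lambda\sum_{i<n}\|x_i-x_{i+1}\|^2$. We recover the limits in \cite{BSW} and the least-squares problems in \cite{CLT}.
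\end{example}

\begin{remark}[\bf all weights occur]
Let $W$ be any symmetric positive semidefinite matrix with kernel $\RR\one$, and let $0<\lambda<1$. Write $W=\lambda BB\tp$ with $B\in\RR^{n\times(n-1)}$. Let $D$ be lower triangular with $D+D\tp=BB\tp$, and set $F=\Id$ and $G=-\lambda B\tp$. This is one of the averaged frugal splittings in \cite{ACGN}, and its weight matrix is $W$. So Theorem~\ref{t:W} describes the possible weight matrices exactly.
\end{remark}

\begin{example}[\bf every positive even exponent occurs]\label{ex:even}
Let $q\geq1$ be an integer, and define
\[
h(\zeta):=\zeta^{-q}\Big(1-\Big(\frac{2-\zeta-\zeta^{-1}}4\Big)^q\Big)=\sum_{j=0}^{2q}h_j\zeta^{-j}.
\]
With $R:=(2J_{A_1\times\cdots\times A_n}-\Id)(2P_\Delta-\Id)$, iterate
\[
\bw_{k+1}=R\big(h_0\bw_k+\cdots+h_{2q}\bw_{k-2q}\big)\in X^n.
\]
Since $h(1)=1$, the fixed points are the constant strings with value in $\Fix R$. So this is a frugal resolvent splitting with $d=(2q+1)n$.

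For subspaces, $R$ is orthogonal. The spectral theorem reduces $T$ to companion matrices $T(\phi)$, one for each spectral value $e^{i\phi}$ of $R$, whose eigenvalues solve $\zeta=e^{i\phi}h(\zeta)$. We have $h(e^{i\omega})=e^{-iq\omega}(1-\sin^{2q}(\omega/2))$. By the maximum principle, all eigenvalues lie in the open unit disk, except for $\zeta=1$ when $\phi=0$. This eigenvalue is simple because $h'(1)=-q\neq1$. By splitting it off near $\phi=0$ and using compactness elsewhere, we see that $\sup_{k,\phi}\|T(\phi)^k\|<\infty$. Dominated convergence now gives \eqref{e:WC}.

The eigenvalue near $1$ is $\zeta=e^{i\omega}$ with $\omega=\phi/(q+1)+O(\phi^2)$. Hence
\[
|\zeta|^{q+1}=1-\big(\phi/(2q+2)\big)^{2q}(1+o(1)).
\]
If $0<\theta(\bU)<\pi/2$, then the smallest nonzero value of $|\phi|$ is $2\theta(\bU)$, by Fact~\ref{f:DR}. Therefore $p=2q$.

For $q\geq2$, the operator $T_*$ in \eqref{e:univ} thus has eigenvalues $\zeta\to1$ with $1-|\zeta|=o(|1-\zeta|^2)$. The spectrum of an averaged operator lies in a disk of radius less than $1$ that is internally tangent to the unit circle at $1$. So $T_*$ is not averaged in any equivalent norm.
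\end{example}

\section{Nonperiodic schedules}\label{s:sched}

A \emph{schedule} is a sequence $\sigma=(\sigma_k)_{k\geq0}$ in a finite alphabet $\Sigma$. It is \emph{periodic} if there is $q\geq1$ with $\sigma_{k+q}=\sigma_k$ for all $k\geq0$. An \emph{algorithm driven by $\sigma$} assigns to each letter $a\in\Sigma$ a projection scheme with operator $T_a$ on a common space $X^d$, and it iterates $\bz_{k+1}=T_{\sigma_k}\bz_k$. We call the entries of $\bz_k$ \emph{registers}. These schemes need not be frugal resolvent splittings.

\begin{theorem}[\bf main result on schedules]\label{t:periodic}
Let $n\geq3$. The following are equivalent.
\begin{enumerate}
\item $\sigma$ is periodic.
\item Every algorithm driven by $\sigma$ that satisfies \eqref{e:WC} converges strongly for all tuples in $\ell^2$ and all starting points.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\sigma$ has period $q$, then Theorem~\ref{t:strong} applies to $T_{\sigma_{q-1}}\cdots T_{\sigma_0}$. So $(\bz_{qk})_k$ converges strongly, and by continuity so does each $(\bz_{qk+j})_k$. The limits agree by \eqref{e:WC}.

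Suppose now that $\sigma$ is not periodic. Put $R_i:=2P_i-\Id$. Our counterexamples live in $\ell^2(\mathbb Z)$, with standard basis $(e_j)$. There we let $U_2$ and $U_3$ be the fixed spaces of the reflections $e_j\mapsto e_{-j}$ and $e_j\mapsto e_{1-j}$, so that $R_3R_2e_j=e_{j+1}$. The subspaces $U_i$ with $i>3$ play no role.

\emph{Case 1: $\sigma$ is not eventually periodic.} Then the indicator sequence $(b_k)\in\{0,1\}^{\mathbb N}$ of some letter is not eventually periodic. Consider the algorithm
\[
y_{k+1}=Y_{b_k}y_k,\qquad\text{where}\quad Y_1:=R_3R_2P_1,\quad Y_0:=R_3R_2(\Id-P_1).
\]
For every tuple, $Y_0^*Y_0+Y_1^*Y_1=\Id$. For a binary word $w=(w_1,\ldots,w_l)$, set $Y_w:=Y_{w_l}\cdots Y_{w_1}$. Then $\sum_wY_w^*Y_w=\Id$, where the sum runs over all words of length $l$. Let $E_k$ be the strong limit, as $l\to\infty$, of the decreasing sequence $Y_w^*Y_w$ with $w=(b_k,\ldots,b_{k+l-1})$. The tails of $(b_k)$ are pairwise distinct, so finitely many of them are always distinguished by prefixes of a common length. Hence $E_0+\cdots+E_k\preceq\Id$ for all $k$. For each $u\in X$, this gives
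\[
\sum_k\|E_ku\|^2\leq\sum_k\scal{E_ku}{u}\leq\|u\|^2.
\]
Moreover, $\scal{E_ky_k}{y_k}=\lim_l\|y_l\|^2$, and so $\|y_k-E_ky_k\|^2\leq\scal{y_k-E_ky_k}{y_k}\to0$. Therefore
\[
\scal{y_k}{u}=\scal{y_k-E_ky_k}{u}+\scal{y_k}{E_ku}\to0,
\]
and \eqref{e:WC} holds. However, for $U_1:=\overline{\operatorname{span}}\{e_j\mid j\geq0,\ b_j=1\}$ and $y_0:=e_0$, we get $y_k=e_k$.

\emph{Case 2: $\sigma$ is eventually periodic, with period $q$.} Let $s$ be minimal with $\sigma_{k+q}=\sigma_k$ for all $k\geq s$. Then $s\geq1$ and $\sigma_{s-1}\neq\sigma_{s-1+q}$. So the prefix $w_*$ of $\sigma$ of length $l:=s+q$ occurs only at the beginning. Set
\[
Y:=R_3R_2P_1,\qquad E:=\Id-Y^l(Y^*)^l.
\]
Both are polynomials in the projectors, $\|Y\|\leq1$, and $0\preceq E\preceq\Id$. We use one register for each word $w\in\Sigma^{l-1}$. The operator $T_a$ applies $E$ to the content of register $w$ if $wa=w_*$, and it applies $Y$ otherwise. It sends the result to the register indexed by the last $l-1$ letters of $wa$. Vectors sent to the same register are added.

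After $l-1$ steps, only the register indexed by the last $l-1$ letters read can be nonzero. Step $l$ applies $E$, and all later steps apply $Y$. So after $l+j$ steps, this register holds $Y^jEy$ for some fixed $y\in X$. For every $u\in X$,
\[
\|E(Y^*)^ju\|^2\leq\scal{E(Y^*)^ju}{(Y^*)^ju}=\|(Y^*)^ju\|^2-\|(Y^*)^{j+l}u\|^2\to0.
\]
Thus $Y^jEy\rightharpoonup0$, and \eqref{e:WC} holds. Now take $U_1:=\overline{\operatorname{span}}\{e_j\mid j\geq0\}$. Then $Ye_j=e_{j+1}$ for $j\geq0$, and $Ee_j=e_j$ for $0\leq j<l$. If we start with $e_0$ in one register and $0$ in the others, then $\|\bz_k\|=1$ for all $k$.
\end{proof}

\begin{remark}
The counterexamples can be made to solve the best approximation problem. Add a register that starts at $x_0$ and is multiplied by $P_n\cdots P_1$ at each step. By Halperin's theorem \cite[Chapter~9]{Deutsch}, the sum of all registers then always converges weakly to $P_Zx_0$. In the instances above, it does not converge strongly.
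\end{remark}

\section{Conclusion}\label{s:end}

The behaviour found in \cite{BSW} for two particular methods is shared by every frugal resolvent splitting that converges weakly for all linear subspaces. That one hypothesis yields strong convergence to a projection, a rate controlled by one angle, and a least-squares principle. For affine problems, the limit of the shadows depends on the design only through the vector $\varphi$ and the matrix $W$.

Two questions are left open. First, we have shown that the exponent $p$ is rational and at least $2$, and that all positive even integers occur. We do not know whether other values do. Second, Theorem~\ref{t:convex} assumes bounded shadows and concerns their means. If a splitting converges on all consistent convex feasibility problems, must its shadows converge weakly whenever \eqref{e:LS} has a solution?

\begin{thebibliography}{99}
\small

\bibitem{ACGN} A. \AA kerman, E. Chenchene, P. Giselsson, and E. Naldi, Splitting the forward-backward algorithm: a full characterization, arXiv:2504.10999.

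\bibitem{AA} I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, \emph{Acta Sci. Math. (Szeged)} 26 (1965), 239--244.

\bibitem{ABCL} F.J. Arag\'on-Artacho, H.H. Bauschke, R. Campoy, and C. L\'opez-Pastor, Graph splitting methods: fixed points and strong convergence for linear subspaces, arXiv:2505.16564.

\bibitem{ACLL} F.J. Arag\'on-Artacho, R. Campoy, I. L\'opez-Larios, and C. L\'opez-Pastor, A comparative numerical study of graph-based splitting algorithms for linear subspaces, arXiv:2603.04231.

\bibitem{AL} F.J. Arag\'on-Artacho and C. L\'opez-Pastor, On the optimal relaxation parameter of graph-based splitting methods for subspaces, arXiv:2604.04206.

\bibitem{AS} Y. Arjevani and O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, \emph{Proceedings of ICML}, 2016.

\bibitem{BCC} J.-B. Baillon, P.L. Combettes, and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, \emph{J. Funct. Anal.} 262 (2012), 400--408.

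\bibitem{BBCNPW} H.H. Bauschke, J.Y. Bello Cruz, T.T.A. Nghia, H.M. Phan, and X. Wang, The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle, \emph{J. Approx. Theory} 185 (2014), 63--79.

\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BM} H.H. Bauschke and W.M. Moursi, The Douglas--Rachford algorithm for two (not necessarily intersecting) affine subspaces, \emph{SIAM J. Optim.} 26 (2016), 968--985.

\bibitem{BMSW} H.H. Bauschke, W.M. Moursi, S. Singh, and X. Wang, On the Bredies--Chenchene--Lorenz--Naldi algorithm, preprint, 2023.

\bibitem{BSW} H.H. Bauschke, S. Singh, and X. Wang, The splitting algorithms by Ryu and by Malitsky-Tam applied to normal cones of linear subspaces converge strongly to the projection onto the intersection, arXiv:2109.11072; extended version arXiv:2203.03832.

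\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BCN} K. Bredies, E. Chenchene, and E. Naldi, Graph and distributed extensions of the Douglas--Rachford method, \emph{SIAM J. Optim.} 34 (2024), 1569--1594.

\bibitem{BLW} M.N. B\`ui, H. Luo, and X. Wang, The Douglas--Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.

\bibitem{CLT} R. Campoy, C. L\'opez-Pastor, and D. Torregrosa-Bel\'en, Graph splitting algorithms for inconsistent feasibility problems, arXiv:2611.02825.

\bibitem{Choi} M.-D. Choi, The full $C^*$-algebra of the free group on two generators, \emph{Pacific J. Math.} 87 (1980), 41--48.

\bibitem{DTT} M.N. Dao, M.K. Tam, and T.D. Truong, Weak and strong convergence of a general splitting approach for monotone multioperator inclusions, arXiv:2611.05884.

\bibitem{Deutsch} F. Deutsch, \emph{Best Approximation in Inner Product Spaces}, Springer, 2001.

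\bibitem{KT} Y. Katznelson and L. Tzafriri, On power bounded operators, \emph{J. Funct. Anal.} 68 (1986), 313--328.

\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz, Strange products of projections, \emph{Israel J. Math.} 219 (2017), 271--286.

\bibitem{Krengel} U. Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.

\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.

\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{MT} Y. Malitsky and M.K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, arXiv:2108.02897.

\bibitem{MBG} M. Morin, S. Banert, and P. Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, arXiv:2206.11177.

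\bibitem{NAG} M. Nilsson, A. \AA kerman, and P. Giselsson, Extending Douglas--Rachford splitting for convex optimization, preprint, 2025.

\bibitem{Ryu} E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, \emph{Math. Program.} 182 (2020), 233--273.

\bibitem{Sakai} M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, \emph{Appl. Anal.} 59 (1995), 109--120.

\bibitem{Seifert} D. Seifert, Rates of decay in the classical Katznelson--Tzafriri theorem, \emph{J. Anal. Math.} 130 (2016), 329--354.

\end{thebibliography}

\end{document}
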